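# Limits of reweighting and rescaling in Gaussian kernel quadrature at Gauss–Hermite nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Särkkä approximated the Gaussian kernel quadrature weights at $N$ scaled Gauss–Hermite nodes by truncating a Mercer expansion. This article determines how much better other weights can be. For fixed length-scale and scaling, the largest factor by which reweighting reduces the worst-case error, over all finite signed integration measures, is $\sqrt{1+\lambda^2}+O(1/N)$, where $\lambda<1$ is the ratio of consecutive Mercer eigenvalues. Uniformly in all parameters, this factor is of order $1+(N(1-\lambda)^3)^{-1/12}$, and no choice of nodes brings it below $\sqrt{1+\lambda^2/4}$. For the standard Gaussian measure we find the exact exponential convergence rate of the approximate and the optimal rule at every fixed scaling, with no assumption on the weights. The best fixed scaling improves the exponent of the Karvonen–Särkkä rule, but by a factor smaller than $\sqrt2$.

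## 1 Introduction

Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian kernel
$$k(x,y)=\exp\Big(-\frac{(x-y)^2}{2\ell^2}\Big),\qquad \ell>0,$$
and let $\nu$ be a finite signed measure on $\mathbb R$. The main example is the standard Gaussian measure $\mu$. A quadrature rule $Q(f)=\sum_{n=1}^Nw_nf(x_n)$ has the *worst-case error*
$$e(Q)=\sup_{\|f\|_{\mathcal H}\le1}|\nu(f)-Q(f)|.$$
At given distinct nodes this error is minimised by the *kernel quadrature rule* $Q_k$. Its weights $w_k$ solve a linear system with the often ill-conditioned matrix $[K]_{ij}=k(x_i,x_j)$.

Building on work of Fasshauer and McCourt [1], Karvonen and Särkkä [5] found a way to avoid this system. For each $\alpha>0$ the kernel has a Mercer expansion with eigenvalues $(1-\lambda)\lambda^n$. Its eigenfunction of index $N$ vanishes at the points $\tilde x_n=s\xi_n$, where $\xi_1<\dots<\xi_N$ are the Gauss–Hermite nodes. The constants $\lambda$ and $s$ are given in (2.1). At these points, the rule $\widetilde Q_k$ that is exact for the first $N$ eigenfunctions has explicit weights $\widetilde w_k$.

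The experiments in [5] show almost no difference between $\widetilde Q_k$ and $Q_k$, but no bound on the difference is proved there. Exponential convergence is proved for $\nu=\mu$ and $\alpha=1/\sqrt2$, under an assumption on the weights and at a rate far below the observed one. The effect of $\alpha$, which controls the spread of the nodes, is left open.

We determine how much can be gained by changing the weights or the spread. To be precise, let $\kappa_N$ be the smallest number such that
$$e(Q)\ge\kappa_N^{-1/2}\,e(\widetilde Q_k)$$
for every finite signed measure and every rule $Q$ at the nodes $\tilde x_n$. Put $\tau=N(1-\lambda)^3$. Theorem 2.5 states that, for an absolute constant $C$,
$$|\kappa_N-(1+\lambda^2)|\le C\tau^{-1}\quad\text{if }\tau\ge1,\qquad C^{-1}\tau^{-1/6}\le\kappa_N\le C\tau^{-1/6}\quad\text{if }\tau\le1.$$
Since $e(\widetilde Q_k)^2-e(Q_k)^2=(\widetilde w_k-w_k)^{\mathsf T}K(\widetilde w_k-w_k)$, this also bounds the error of the weight approximation in the norm defined by $K$. The theorem has several complements.

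- The constant $1+\lambda^2$ is approached by explicit probability measures that depend on $N$. Keeping $m\ge1$ further Mercer terms changes the limit to $1+\lambda^{2m}$ (Section 2.4).
- For fixed $\alpha$ and $\ell\to0$, the number $\kappa_N$ stays bounded if and only if $N$ is at least of order $\ell^{-3}$ (Section 2.5).
- The analogue of $\kappa_N$ is at least $1+\lambda^2/4$ for every node set. It grows exponentially in $N$ if the nodes $\tilde x_n$ are multiplied by a fixed positive factor other than one while $\alpha$ is unchanged (Section 2.6).
- For $\nu=\mu$ and any fixed $\ell$ and $\alpha$, Theorem 3.3 gives the common limit of $e(\widetilde Q_k)^{1/N}$ and $e(Q_k)^{1/N}$. It also shows that $e(\widetilde Q_k)/e(Q_k)\to1$ exactly when $1/2-1/\ell^2\le\alpha^2\le1/2$. The value of $\alpha$ used in [5] is therefore the largest with this property.

The closest earlier error bounds concern particular weights for $\nu=\mu$. The classical Gauss–Hermite rule has error $O(\ell^{-2N})$ when $\ell>1$ [7, 8]. Karvonen, Oates and Girolami [4] studied a rule with $s^2=\ell^2/(1+\ell^2)$ and placed its error, up to powers of $N$, between $(2+2\ell^2)^{-N}$ and $(1+\ell^2)^{-N}$. Proposition 3.2 shows that the true bases for these two rules are $1/(1+\ell^2)$ and $1/(1+2\ell^2)$, for every $\ell>0$.

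Gnewuch, Ritter and Rüßmann [2] proved exponential upper and lower bounds, with different bases, for the minimal error over all nodes. Lower bounds for arbitrary weights at Gauss–Hermite nodes are known in Sobolev spaces [6]. Hu and Yu [3] select Hermite scalings by balancing spatial and frequency truncation errors, and the two terms in (3.4) express a balance of this kind. We do not study optimal unrestricted nodes, positivity of the weights, or their entrywise convergence.

## 2 Lower bounds for arbitrary weights

This section compares $\widetilde Q_k$ with all other rules at the same nodes. Throughout the section, $C$ denotes absolute positive constants.

### 2.1 Eigenfunctions and Gauss–Hermite quadrature

Let $\mathrm H_n$ be the probabilists' Hermite polynomials and let $h_n=\mathrm H_n/\sqrt{n!}$, with $h_n=0$ for $n<0$. The $h_n$ are orthonormal in $L^2(\mu)$ and satisfy
$$xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}.$$
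For $\alpha>0$ put
$$\beta=\Big(1+\frac2{\alpha^2\ell^2}\Big)^{1/4},\qquad\lambda=\frac{\beta^2-1}{\beta^2+1},\qquad s=\frac1{\sqrt2\,\alpha\beta}.\tag{2.1}$$
Then $s^2/\ell^2=\lambda/(1-\lambda^2)$. For fixed $\ell$, every scaling $s>0$ thus corresponds to exactly one $\alpha$.

The Mercer expansion used in [1, 5] is $k(x,y)=\sum_{n\ge0}\lambda_n\varphi_n(x)\varphi_n(y)$, where
$$\lambda_n=(1-\lambda)\lambda^n,\qquad\varphi_n(sx)=\sqrt\beta\,\exp\Big(-\frac{\lambda x^2}{2(1+\lambda)}\Big)h_n(x).\tag{2.2}$$
The $\varphi_n$ are orthonormal for $\mathrm d\mu_\alpha=\alpha\pi^{-1/2}\mathrm e^{-\alpha^2x^2}\mathrm dx$, and the functions $u_n=\sqrt{\lambda_n}\varphi_n$ form an orthonormal basis of $\mathcal H$. Cramér's inequality (see [5, Section 3]) gives
$$|h_n(x)|\le1.087\,\mathrm e^{x^2/4},\qquad|\varphi_n(x)|\le1.087\sqrt\beta\,\mathrm e^{\alpha^2x^2/2}.\tag{2.3}$$

By the Hermite generating function, the mean of $h_n$ under a centred Gaussian of variance $1+\gamma$ is
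$$\sigma_n\gamma^{n/2},\qquad\text{where}\quad\sigma_{2m}=\frac{\sqrt{(2m)!}}{2^mm!},\quad\sigma_{2m+1}=0.\tag{2.4}$$
Here $\sigma_n\le(n+1)^{-1/4}$, and $\sigma_n\sim(2/(\pi n))^{1/4}$ along even $n$.

The Gauss–Hermite rule $Q^{\mathrm{GH}}$ for $\mu$ has the roots $\xi_n$ of $h_N$ as its nodes. It has positive weights $w_n^{\mathrm{GH}}$ and is exact up to degree $2N-1$. With $q(x)=N+\frac12-\frac{x^2}4$, we use the classical estimates
$$|\xi_n|\le2\sqrt N,\qquad C^{-1}N^{1/3}\le q(\xi_N)\le CN^{1/3},\qquad w_n^{\mathrm{GH}}\le C\,\mathrm e^{-\xi_n^2/2}q(\xi_n)^{-1/2}.\tag{2.5}$$
The first two follow from [15, Sections 6.31 and 6.32]. The third is the Hermite case of the Christoffel function estimate in [9, Theorem 1.1].

### 2.2 The cost of truncation

Let $X=\{x_1,\dots,x_N\}$ be any distinct nodes, and let $\mathcal L$ denote polynomial interpolation at the points $x_n/s$. For $j\ge0$ define
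$$\mathcal Lh_{N+j}=\sum_{i=1}^NA_{ij}h_{N-i},\qquad T_{ij}=\lambda^{(i+j)/2}A_{ij}.\tag{2.6}$$
By (2.2), each $f\in\mathcal H$ has a unique interpolant $\Pi f$ on $X$ from the span of $u_0,\dots,u_{N-1}$, and $\Pi u_{N+j}=\sum_iT_{ij}u_{N-i}$. Point evaluations are continuous, so $\Pi$ and $T$ are bounded. We regard $T$ as an operator on square-summable sequences indexed by $j\ge0$, with zero rows for $i=0$ and $i>N$.

The rule on $X$ that is exact for the first $N$ eigenfunctions is $\widetilde Q_k=\nu\circ\Pi$. Its *residual* is the sequence
$$r_j=(\nu-\widetilde Q_k)(u_{N+j}),\qquad j\ge0.$$
Let $\kappa(X)$ be the supremum of $e(\widetilde Q_k)^2/e(Q_k)^2$ over finite signed measures with $r\neq0$. Let $K_N$ be the matrix on $X$ of the truncated kernel $\sum_{n<N}u_n(x)u_n(y)$. The next lemma is a version of the familiar identification of a quasi-optimality constant with the norm of a projection [16].

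**Lemma 2.1.** *For any distinct nodes,*
$$e(\widetilde Q_k)^2=\|r\|^2,\qquad e(Q_k)^2=\langle r,(I+T^*T)^{-1}r\rangle,\qquad\kappa(X)=1+\|T\|^2.\tag{2.7}$$
*Moreover, $\kappa(X)$ is the smallest $\kappa$ for which $\kappa K_N-K$ is positive semidefinite.*

*Proof.* Rules $Q$ on $X$ correspond bijectively to vectors $y\in\mathbb R^N$ through $y_i=(\nu-Q)(u_{N-i})$. Since $Q=Q\circ\Pi$, we have $(\nu-Q)(u_{N+j})=r_j+(T^*y)_j$. Hence
$$e(Q)^2=\|y\|^2+\|r+T^*y\|^2.\tag{2.8}$$
Setting $y=0$ gives the first identity, and minimising over $y$ gives the second.

Every finitely supported $r$ is the residual of the measure $\sum_jr_j\lambda_{N+j}^{-1/2}\varphi_{N+j}\,\mathrm d\mu_\alpha$. This gives the third identity. Finally, for $\nu=0$ and weights $w$ we have $w^{\mathsf T}K_Nw=\|y\|^2$ and $w^{\mathsf T}Kw=\|y\|^2+\|T^*y\|^2$. ∎

### 2.3 Aliasing at Gauss–Hermite nodes

Now take $x_n=\tilde x_n$, so that $\kappa(X)=\kappa_N$. Write
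$$\|p\|_N^2=Q^{\mathrm{GH}}(p^2)=\|\mathcal Lp\|_{L^2(\mu)}^2.$$
At the roots of the $N$th Chebyshev polynomial, the Chebyshev polynomials of degrees $N+j$ and $N-j$ take opposite values. We need a quantitative substitute for Hermite polynomials.

The first step is a sampling inequality. It is related to the stability bounds for Hermite interpolation in [14, Chapter 7], but it depends on the distance of the degrees from $N$.

**Lemma 2.2.** *If $L\ge1$ and $p=\sum_{n\ge0,\,|n-N|\le L}v_nh_n$, then*
$$\|p\|_N^2\le C\big(1+(L^3/N)^{1/6}\big)\|v\|^2.$$

*Proof.* The function $\psi_n=h_n\mathrm e^{-x^2/4}$ solves $\psi_n''+q\psi_n=(N-n)\psi_n$. Put $\psi=p\,\mathrm e^{-x^2/4}$ and $\zeta=\psi''+q\psi$. In $L^2(\mathbb R)$ we then have $\|\psi\|^2=\sqrt{2\pi}\|v\|^2$ and $\|\zeta\|\le L\|\psi\|$.

Let $\Delta_n=q(\xi_n)^{-1/2}$, which is at most $CN^{-1/6}$ by (2.5). On $[\xi_n,\xi_n+\Delta_n]$,
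$$|q-q(\xi_n)|\le C\sqrt N\Delta_n\le CN^{1/3}\le Cq(\xi_n).$$
So there is an absolute $C_0\ge1$ such that $|q|\le|J_n|^{-2}$ on $J_n=[\xi_n,\xi_n+\Delta_n/C_0]$. By Sturm's comparison theorem, $\psi_N$ has no second zero in $J_n$. These intervals are therefore disjoint.

The Gagliardo–Nirenberg inequality on the unit interval, rescaled to an interval $J$, states that
$$|J|\sup_J\psi^2\le C\big(\|\psi\|_J^2+|J|\,\|\psi\|_J^{3/2}\|\psi''\|_J^{1/2}\big),$$
where $\|\cdot\|_J$ is the norm of $L^2(J)$. Insert $\|\psi''\|_{J_n}\le|J_n|^{-2}\|\psi\|_{J_n}+\|\zeta\|_{J_n}$ and use (2.5) to obtain
$$w_n^{\mathrm{GH}}p(\xi_n)^2\le C\Delta_n\psi(\xi_n)^2\le C\big(\|\psi\|_{J_n}^2+N^{-1/6}\|\psi\|_{J_n}^{3/2}\|\zeta\|_{J_n}^{1/2}\big).$$
Summation over $n$ and Hölder's inequality finish the proof. ∎

The second step treats the Hermite recurrence as a perturbed Chebyshev recurrence, a device familiar from [11].

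**Lemma 2.3.** *Let $g_j=h_{N+j}+h_{N-j}$. For every integer $L\ge1$,*
$$\Big\|\sum_{j=0}^{L-1}v_jg_j\Big\|_N\le C\,\frac{L^3}N\,\|v\|.$$

*Proof.* If $L^3>N$, this follows from Lemma 2.2. Suppose that $L^3\le N$. Put $t=x/(2\sqrt N)$ and $\theta_m=1-\sqrt{1+m/N}$, so that $|\theta_m|\le L/N$ for $|m|\le L$. The Hermite recurrence becomes
$$h_{N+m+1}-2th_{N+m}+h_{N+m-1}=\eta_m,\qquad\eta_m=\theta_{m+1}h_{N+m+1}+\theta_mh_{N+m-1}.$$
Let $f_0=\eta_0$ and $f_i=\eta_i+\eta_{-i}$ for $i\ge1$. At the nodes $\xi_n$ we have $g_0=0$, $g_1=f_0$, and $g_{j+1}-2tg_j+g_{j-1}=f_j$ for $j\ge1$.

Hence $g_j=\sum_{i<j}U_{j-1-i}(t)f_i$ at the nodes, where $U_m$ is the Chebyshev polynomial of the second kind. It follows that, at the nodes,
$$\sum_{j=0}^{L-1}v_jg_j=\sum_{m=0}^{L-2}U_m(t)\sum_{i=0}^{L-2-m}v_{i+m+1}f_i.$$
The Hermite coefficients of each inner sum are supported in $|n-N|\le L$ and have Euclidean norm at most $4(L/N)\|v\|$. By Lemma 2.2, the seminorm $\|\cdot\|_N$ of that sum is at most $C(L/N)\|v\|$. Since $|t|\le1$ at the nodes, $|U_m(t)|\le m+1$ there. Summing over $m$ proves the claim. ∎

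**Proposition 2.4.** *Let $D=\operatorname{diag}(0,\lambda,\lambda^2,\dots)$ and $\tau=N(1-\lambda)^3$. At the nodes $\tilde x_n$,*
$$\|T\|^2\le C(1+\tau^{-1/6})\qquad\text{and}\qquad\|T+D\|\le C\tau^{-1}.$$

*Proof.* Let $v$ be finitely supported, and set
$$p=\sum_j\lambda^{j/2}v_jh_{N+j},\qquad g=\sum_j\lambda^{j/2}v_jg_j.$$
For $1\le i\le N$, the $i$th entries of $Tv$ and $(T+D)v$ are $\lambda^{i/2}$ times the coefficients of $h_{N-i}$ in $\mathcal Lp$ and $\mathcal Lg$, respectively. Therefore
$$\|Tv\|\le\|p\|_N,\qquad\|(T+D)v\|\le\|g\|_N+\lambda^N\|v\|.$$
Here $\lambda^N\le1/(N(1-\lambda))\le1/\tau$.

Let $L=\lceil1/(1-\lambda)\rceil$, so that $L^3/N\le8/\tau$. Split the sums into blocks $mL\le j<(m+1)L$, on which $\lambda^{j/2}\le\mathrm e^{-m/2}$. Lemmas 2.2 and 2.3, applied with $(m+1)L$ in place of $L$, give
$$\|p\|_N\le C\|v\|\sum_{m\ge0}\mathrm e^{-m/2}\big(1+(m+1)^{1/2}\tau^{-1/6}\big)^{1/2},\qquad\|g\|_N\le\frac{C\|v\|}\tau\sum_{m\ge0}\mathrm e^{-m/2}(m+1)^3.$$
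Both claims follow. ∎

We also record a bound on the residual. At the nodes $\tilde x_n$ we have $A_{ij}=Q^{\mathrm{GH}}(h_{N+j}h_{N-i})$ and $\sum_iA_{ij}^2=\|h_{N+j}\|_N^2$. Exactness of $Q^{\mathrm{GH}}$, Lemma 2.2 and the Cauchy–Schwarz inequality yield
$$A_{ij}=0\ \text{ for }i>j,\qquad\sum_i|A_{ij}|\le C(j+1).\tag{2.9}$$
Since
$$r_j=\sqrt{\lambda_{N+j}}\Big(\nu(\varphi_{N+j})-\sum_iA_{ij}\nu(\varphi_{N-i})\Big),\tag{2.10}$$
we obtain
$$|r_j|\le C(j+1)\sqrt{\lambda_{N+j}}\max_{n\ge0,\ |n-N|\le j}|\nu(\varphi_n)|.\tag{2.11}$$

### 2.4 The sharp constant at scaled Gauss–Hermite nodes

We can now prove the main result.

**Theorem 2.5.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $\ell,\alpha>0$, with $\tau=N(1-\lambda)^3$,*
$$|\kappa_N-(1+\lambda^2)|\le C\tau^{-1}\quad\text{if }\tau\ge1,\qquad C^{-1}\tau^{-1/6}\le\kappa_N\le C\tau^{-1/6}\quad\text{if }\tau\le1.$$

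*Proof.* Since $\|D\|=\lambda$, Lemma 2.1 and Proposition 2.4 give everything except the lower bound for $\tau\le1$. As $\kappa_N\ge1$, we may assume that $\tau\le1/8$. Write $\lambda=\mathrm e^{-t}$ and $t_0=N^{-1/3}$. Then $t\le2(1-\lambda)\le t_0$.

By (2.2), the identity $k(\tilde x_N,\tilde x_N)=1$ can be written as
$$F(t):=\mathrm e^{-\xi_N^2/2}\sum_{n\ge0}\mathrm e^{(N-n)t}h_n(\xi_N)^2=(1-\mathrm e^{-2t})^{-1/2}\exp\Big(Nt-\frac{\xi_N^2}2\tanh\frac t2\Big).$$
This holds for every $t>0$. Let $F_-(t)$ be the part of $F(t)$ with $n<N$, which is increasing in $t$. Comparing the last diagonal entries of $K$ and $K_N$ in Lemma 2.1 gives
$$\kappa_N\ge\frac{F(t)}{F_-(t)}\ge\frac{F(t)}{F(t_0)}.$$
Since $\xi_N^2\le4N$, we have $F(t)\ge(1-\lambda^2)^{-1/2}$. The inequality $\tanh x\ge x-x^3/3$ and (2.5) give
$$F(t_0)\le Ct_0^{-1/2}\exp\big(t_0q(\xi_N)+\xi_N^2t_0^3/48\big)\le CN^{1/6}.$$
Thus $\kappa_N\ge C^{-1}(1-\lambda)^{-1/2}N^{-1/6}=C^{-1}\tau^{-1/6}$. ∎

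Restricting attention to probability measures does not lower the limit.

**Proposition 2.6.** *Fix $\ell$ and $\alpha$. Let $\nu_N$ be the probability measure proportional to*
$$\big(\varphi_{N+1}(x)+2\sqrt\beta\,\mathrm e^{\alpha^2x^2/2}\big)\,\mathrm d\mu_\alpha(x).$$
*For $\nu=\nu_N$ and the $N$ nodes $\tilde x_n$, we have $e(\widetilde Q_k)^2/e(Q_k)^2\to1+\lambda^2$.*

*Proof.* The density is positive by (2.3). Normalisation does not affect the ratio, and the residual is linear in the measure. The first summand has residual $\sqrt{\lambda_{N+1}}\,(0,1,0,\dots)$.

By (2.2) and (2.4) with $\gamma=1$, the integral of $\varphi_n$ against the second summand is a fixed multiple of $\sigma_n$. Since $\sigma_n\to0$, (2.11) and dominated convergence show that the residual of this summand has norm $o(\sqrt{\lambda_N})$. Hence $r/\|r\|\to(0,1,0,\dots)$. The claim follows from (2.7) and $T\to-D$. ∎

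Longer truncations are considered in [5, Section 2.2]. The resulting rule $\widetilde Q_k^M$ is the minimiser of $\sum_{n<M}(\nu-Q)(u_n)^2$ over rules at the given nodes.

**Corollary 2.7.** *Fix $\ell$, $\alpha$ and an integer $m\ge1$. At the nodes $\tilde x_n$,*
$$\lim_{N\to\infty}\ \sup_\nu\frac{e(\widetilde Q_k^{N+m})^2}{e(Q_k)^2}=1+\lambda^{2m},$$
*where $\nu$ ranges over finite signed measures with $e(Q_k)>0$.*

*Proof.* Let $P$ project onto the coordinates $j<m$. The rule minimises $\|y\|^2+\|P(r+T^*y)\|^2$, so $y=-(I+TPT^*)^{-1}TPr$. By (2.8), its squared error is a quadratic form in $r$ whose operator depends norm-continuously on $T$. The same is true of the positive definite form $e(Q_k)^2$.

At $T=-D$ both forms are diagonal. Their entries agree for $j<m$, and are $1$ and $(1+\lambda^{2j})^{-1}$, respectively, for $j\ge m$. Residuals are dense, so Proposition 2.4 completes the proof. ∎

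### 2.5 Effect of the length-scale

For fixed $\alpha$, the number $1-\lambda=2/(1+\beta^2)$ is of order $\ell$ as $\ell\to0$. Theorem 2.5 therefore shows that $\kappa_N$ is of order
$$1+(N\ell^3)^{-1/6},$$
uniformly in $N\ge1$ and $\ell\le1$. This quantifies, for the worst measure, the deterioration at small length-scales anticipated in [5, Section 2.5]. The threshold $N\approx\ell^{-3}$ is where the gap between the two outermost nodes, of order $sN^{-1/6}$, becomes comparable to $\ell$.

### 2.6 Other nodes

Keep the Mercer expansion fixed and move the nodes. The loss from truncation cannot be removed in this way, and it can become much larger.

**Theorem 2.8.** *Let $N\ge2$ and $\ell,\alpha>0$.*

1. *Every set $X$ of $N$ distinct nodes satisfies $\kappa(X)\ge1+\lambda^2/4$. The number $1/4$ cannot be replaced by a larger absolute constant.*
2. *If $X=\{\theta\tilde x_1,\dots,\theta\tilde x_N\}$ with $\theta>0$, then*
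$$\kappa(X)\ge\frac{(1+\lambda|1-\theta^2|)^{N-1}}{2(N+1)}.$$

*Proof.* (1) The identity $h_N=\sum_iA_{i0}h_{N-i}$ holds at the points $x_n/s$. Multiply it by $x$, apply the recurrence, interpolate, and compare the coefficients of $h_{N-1}$. This gives
$$\sqrt N=\sqrt N\,A_{10}^2+\sqrt{N-1}\,A_{20}-\sqrt{N+1}\,A_{11}.\tag{2.12}$$
Let $z=(\|T\|^2-T_{10}^2)^{1/2}$. Rows and columns of $T$ have norm at most $\|T\|$, so $|T_{20}|\le z$ and $|T_{11}|\le z$. Multiplying (2.12) by $\lambda/\sqrt N$ and using $\sqrt{N-1}+\sqrt{N+1}\le2\sqrt N$, we get
$$\lambda\le\|T\|^2-z^2+2z.$$
If $\|T\|\le1$, the right-hand side is increasing for $z\in[0,\|T\|]$ and so is at most $2\|T\|$. Hence $\|T\|\ge\lambda/2$ in all cases.

For sharpness, let $x_n/s$ be the roots of
$$\mathrm H_N-\tfrac N2\mathrm H_{N-2}=x\mathrm H_{N-1}-\big(\tfrac{3N}2-1\big)\mathrm H_{N-2}.$$
They are the eigenvalues of a Jacobi matrix, hence real and distinct. Here $A_{10}=0$ and $A_{20}=\frac12\sqrt{N/(N-1)}$, while (2.12) gives $A_{11}=-\frac12\sqrt{N/(N+1)}$. For fixed $N$, the entries of $A$ are independent of $\lambda$ and are bounded, by (2.3). Thus $\|T\|/\lambda\to\frac12\sqrt{N/(N-1)}$ as $\lambda\to0$. Now let $N\to\infty$.

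(2) The Hermite generating function gives
$$\theta^N\mathrm H_N(x/\theta)=\sum_{m\le N/2}\frac{N!}{m!\,(N-2m)!}\Big(\frac{1-\theta^2}2\Big)^m\mathrm H_{N-2m}(x).$$
This polynomial vanishes at the points $x_n/s$, so it determines the column $A_{i0}$. With $z=\lambda|1-\theta^2|$,
$$\kappa(X)\ge1+\sum_iT_{i0}^2=\sum_m\binom N{2m}\binom{2m}m\frac{z^{2m}}{4^m}\ge\frac1{N+1}\sum_m\binom N{2m}z^{2m}.$$
The last sum is nondecreasing in $N$ and is at least $(1+z)^N/2$ when $N$ is even. ∎

## 3 Convergence analysis

In this section $\nu=\mu$, the nodes are $\tilde x_n=s\xi_n$, and $\ell$ and $\alpha$ are fixed. Constants may now depend on $\ell$ and $\alpha$. By Theorem 2.5,
$$e(Q_k)\le e(\widetilde Q_k)\le Ce(Q_k),\tag{3.1}$$
so a lower bound for the explicit rule applies to all weights. These errors are nonzero, because $\varphi_0(x)h_N(x/s)^2\in\mathcal H$ vanishes at the nodes and has positive integral.

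Define $a<b$ and $\gamma>-1$ by
$$a=s^2,\qquad b=s^2\Big(1+\frac2{\ell^2}\Big),\qquad\frac1{1+\gamma}=a+\frac\lambda{1+\lambda}=b-\frac\lambda{1-\lambda}.$$
By (2.2) and (2.4), $\mu(\varphi_n)=\mu(\varphi_0)\sigma_n\gamma^{n/2}$, as in [5]. Substituting $s^2=\ell^2\lambda/(1-\lambda^2)$ gives
$$\lambda\gamma=\frac{1-(1+\ell^2)\lambda}{1+\ell^2-\lambda}\in(-1,1).\tag{3.2}$$
The definitions also give
$$|\gamma|\le\lambda\iff a\ge\beta^{-2}\text{ and }b\le\beta^2\iff\frac12-\frac1{\ell^2}\le\alpha^2\le\frac12.\tag{3.3}$$

**Lemma 3.1.** *Suppose that $\gamma\neq0$, and put $S_N=N^{-1/4}(\lambda|\gamma|)^{N/2}$.*

1. *If $N+j$ is odd, then $r_j=0$. There is $C_1>0$ such that, for each fixed $j\ge1$,*
$$|r_j|/S_N\to C_1(\lambda/|\gamma|)^{j/2}(1+\gamma^j)$$
*as $N\to\infty$ with $N+j$ even. In particular, $\|r\|\ge S_N/C$ for large $N$.*
2. *If $|\gamma|>\lambda$, then $\|r\|\le CS_N$. If $|\gamma|=\lambda$, then $\|r\|\le CN^2S_N$.*

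*Proof.* (1) The first claim follows from symmetry. Proposition 2.4 shows that, for fixed $i,j\ge1$, $A_{ij}$ tends to $-1$ if $i=j$ and to $0$ otherwise. The sum in (2.10) involves only $i\le j$, so the limit follows from the asymptotics of $\sigma_n$. For the lower bound, take $j=1$ or $j=2$.

(2) If $n\ge0$ and $|n-N|\le j$, then $(n+1)(j+1)\ge N$. Hence $\sigma_n\le((j+1)/N)^{1/4}$, and (2.11) gives
$$|r_j|\le CS_N(j+1)^{5/4}\max\{\lambda|\gamma|,\lambda/|\gamma|\}^{j/2}.$$
For $|\gamma|>\lambda$ this bound is square-summable in $j$, by (3.2). For $|\gamma|=\lambda$, (2.11) gives $|r_j|\le C(j+1)\lambda^{N+\max\{j-N,0\}/2}$, so that $\|r\|\le CN^{3/2}\lambda^N$. ∎

For $|\gamma|<\lambda$ we compare $\widetilde Q_k$ with the standard change-of-variables rule (see, for example, [10])
$$Q^\circ(f)=s\sum_{n=1}^Nw_n^{\mathrm{GH}}\mathrm e^{(1-a)\xi_n^2/2}f(s\xi_n).$$
It is the Gauss–Hermite rule when $s=1$, and the rule of [4] when $s^2=\ell^2/(1+\ell^2)$.

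**Proposition 3.2.** *For every $s,\ell>0$,*
$$\lim_{N\to\infty}e(Q^\circ)^{1/N}=\rho^\circ:=\max\Big\{\frac{1-a}{1+a},\ \frac{b-1}{b+1}\Big\}.\tag{3.4}$$

*Proof.* The map $\chi(z)=(1-z)/(1+z)$ is its own inverse, and $\operatorname{Re}\chi(z)\ge\chi(R)>0$ for $|z|\le R<1$. Put $z_a=\chi(a)$ and $z_b=\chi(b)$. Then $z_b<z_a$ and $\rho^\circ=\max\{|z_a|,|z_b|\}\in(0,1)$.

Let $E$ be the signed measure $\mu-Q^{\mathrm{GH}}$, so that
$$(\mu-Q^\circ)(f)=s\int f(sx)\,\mathrm e^{(1-a)x^2/2}\,\mathrm dE(x).\tag{3.5}$$
The measure $E$ annihilates polynomials of degree below $2N$. The Gauss error formula gives $E(x^{2N})=N!$ and $E(x^{2m})\ge0$ for all $m$. Expanding the exponential in its power series, we deduce that
$$\int\mathrm e^{(1-\eta)x^2/2}\,\mathrm d|E|(x)\le2\eta^{-1/2}\qquad(0<\eta\le1).\tag{3.6}$$

*Upper bound.* Define
$$G(z)=\iint\exp\Big(\frac{1-\chi(zz_a/\rho^\circ)}4(x+y)^2+\frac{1-\chi(zz_b/\rho^\circ)}4(x-y)^2\Big)\,\mathrm dE(x)\,\mathrm dE(y).$$
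Applying (3.5) to both arguments of $k$ shows that $e(Q^\circ)^2=s^2G(\rho^\circ)$. By (3.6), $G$ is holomorphic in the unit disc and $|G(z)|\le4/\chi(R)$ for $|z|\le R$.

The coefficient of $z^m$ in the integrand is a polynomial in $(x,y)$ of total degree at most $2m$. The measure $E\otimes E$ annihilates polynomials of total degree below $4N$. So $G$ has a zero of order at least $2N$ at the origin. For $\rho^\circ<R<1$, the Schwarz lemma gives
$$G(\rho^\circ)\le4\chi(R)^{-1}(\rho^\circ/R)^{2N}.$$
Letting $N\to\infty$ and then $R\to1$ proves that $\limsup e(Q^\circ)^{1/N}\le\rho^\circ$.

*Lower bound.* Since $(1-\chi(z))/2=z/(1+z)$, the same reasoning shows that
$$\int\mathrm e^{(1-\chi(z))x^2/2}\,\mathrm dE(x)=z^NF_N(z),$$
where $F_N$ is holomorphic in the unit disc and $F_N(0)=E(x^{2N})/N!=1$. On $|z|\le R$ we have $|F_N|\le M_N:=2\chi(R)^{-1/2}R^{-N}$.

Let $J\subset(z_b,z_a)\setminus\{0\}$ be a nondegenerate compact interval, and let $\rho^\circ<R<1$. Let $\omega>0$ be the harmonic measure of $J$ at the origin in $\{|z|<R\}\setminus J$. It is independent of $N$ and nondecreasing in $R$. The two-constants theorem [13, Section 4.3] gives
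$$1=|F_N(0)|\le\big(\max_J|F_N|\big)^\omega M_N^{1-\omega}.$$
Hence $\liminf(\max_J|F_N|)^{1/N}\ge R^{(1-\omega)/\omega}$. Letting $R\to1$ shows that this lower limit is at least one.

For $z\in J$ put $f_z(x)=\mathrm e^{-\theta x^2}$, where $\theta=(\chi(z)-a)/(2s^2)$. These values of $\theta$ lie in a compact subset of $(0,1/\ell^2)$. The squared norm of $\mathcal H$ is a multiple of $\int|\hat f(t)|^2\mathrm e^{\ell^2t^2/2}\,\mathrm dt$, so the $f_z$ are bounded in $\mathcal H$. By (3.5), $(\mu-Q^\circ)(f_z)=sz^NF_N(z)$. Therefore
$$\liminf_{N\to\infty}e(Q^\circ)^{1/N}\ge\min_{z\in J}|z|.$$
Moving $J$ towards the endpoint of larger modulus completes the proof. ∎

**Theorem 3.3.** *Let $\nu=\mu$ and fix $\ell,\alpha>0$. At the nodes $s\xi_n$, both $e(\widetilde Q_k)^{1/N}$ and $e(Q_k)^{1/N}$ converge to*
$$\rho(s)=\begin{cases}\max\Big\{\dfrac{1-s^2}{1+s^2},\ \dfrac{s^2(\ell^2+2)-\ell^2}{s^2(\ell^2+2)+\ell^2}\Big\}&\text{if }\ \dfrac12-\dfrac1{\ell^2}\le\alpha^2\le\dfrac12,\\[3mm]\Big|\dfrac{1-(1+\ell^2)\lambda}{1+\ell^2-\lambda}\Big|^{1/2}&\text{otherwise,}\end{cases}$$
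*and $0<\rho(s)<1$. In the first case $e(\widetilde Q_k)/e(Q_k)\to1$. In the second case the lower limit of this ratio exceeds one.*

*Proof.* If $|\gamma|\ge\lambda$, Lemma 3.1 and (3.1) show that both limits equal $\sqrt{\lambda|\gamma|}$. By (3.2), this is the second expression. If $|\gamma|=\lambda$, one of the inequalities for $a$ and $b$ in (3.3) is an equality. Then $\rho^\circ=\lambda$, and the two expressions agree.

Suppose that $|\gamma|<\lambda$, and put $g(x)=s\sqrt\beta\exp\big(\gamma x^2/(2(1+\gamma))\big)$. Then $\mu(\varphi_n)=\mu(gh_n)$ and $Q^\circ(\varphi_n)=Q^{\mathrm{GH}}(gh_n)$. The function $g$ lies in $L^2(\mu)$, and its Hermite series $\sum_n\mu(\varphi_n)h_n$ converges locally uniformly by (2.3). Hence
$$Q^\circ(\varphi_{N-i})=\mu(\varphi_{N-i})+\sum_{j\ge i}A_{ij}\,\mu(\varphi_{N+j})\qquad(1\le i\le N).$$
By (2.9), the vector $y$ that represents $Q^\circ$ in (2.8) satisfies
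$$\|y\|\le C\sum_{j\ge1}(j+1)\lambda^{(N-j)/2}|\gamma|^{(N+j)/2}\le C(\lambda|\gamma|)^{N/2}.$$
If $\gamma=0$, this says that $Q^\circ=\widetilde Q_k$. Otherwise, Lemma 3.1 and (3.1) give, for large $N$,
$$|e(Q^\circ)-e(\widetilde Q_k)|\le\sqrt{\kappa_N}\,\|y\|\le CN^{1/4}e(Q_k).$$
Both errors on the left are at least $e(Q_k)$, so they agree up to a factor $CN^{1/4}$. Proposition 3.2 and (3.1) now give the first expression.

It remains to treat the ratio. Put $\hat r=r/\|r\|$. By (2.7) and Proposition 2.4,
$$1-\frac{e(Q_k)^2}{e(\widetilde Q_k)^2}=\sum_{j\ge1}\frac{\lambda^{2j}}{1+\lambda^{2j}}\,\hat r_j^2+o(1).$$
There are three cases.

- If $\gamma=0$, then $r_j=0$ for $j<N$ by (2.11), and the sum tends to zero.
- If $0<|\gamma|\le\lambda$, the limits in Lemma 3.1 are not square-summable over either parity of $j$. Fatou's lemma gives $\|r\|/S_N\to\infty$. So $\hat r_j\to0$ for each $j\ge1$, and the sum tends to zero by dominated convergence.
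- If $|\gamma|>\lambda$, Lemma 3.1 shows that $\hat r_1^2+\hat r_2^2$ is bounded away from zero for large $N$. ∎

The theorem limits what reweighting and rescaling can achieve together.

**Corollary 3.4.** *For $\alpha=1/\sqrt2$, the choice made in [5], $\rho=\lambda=\exp(-2\operatorname{arsinh}(\ell/2))$. The function $\rho$ has a unique minimum, at $s_*=(1+2/\ell^2)^{-1/4}$, and*
$$\rho(s_*)=\exp\big(-2\operatorname{arsinh}(\ell/\sqrt2)\big).$$
*Thus, among Gauss–Hermite nodes with a scaling independent of $N$ and with arbitrary weights, the best exponent $-\log\rho$ exceeds that of the rule in [5] by a factor strictly between $1$ and $\sqrt2$.*

*Proof.* For $\alpha=1/\sqrt2$ we have $\gamma=\lambda$ and $\lambda+\lambda^{-1}=2+\ell^2$, which gives the first formula.

The right-hand side of (3.2) is strictly decreasing in $\lambda$, hence in $s$. So $\rho$ decreases where $\gamma>\lambda$ and increases where $\gamma<-\lambda$. The range (3.3) lies between these two and is given by $1-4/\ell^4\le s^{-4}\le1+4/\ell^2$. In it, $\rho$ is the maximum of a decreasing and an increasing function. They meet where $ab=1$, that is, at $s_*$.

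Since $\rho$ is continuous, $s_*$ is its unique minimiser, and substitution gives $\rho(s_*)+\rho(s_*)^{-1}=2+2\ell^2$. The last claim holds because $\operatorname{arsinh}$ is increasing and strictly concave on $[0,\infty)$. ∎

The generalised Gaussian rule discussed in [5, Section 3] is exact for $2N$ eigenfunctions. These span a fixed Gaussian times the polynomials of degree below $2N$, so the rule again uses scaled Gauss–Hermite nodes. By Corollary 3.4, doubling the number of exactness conditions does not double the true exponent.

## 4 Tensor product rules

Consider a product of $d$ Gaussian kernels with parameters $\ell_i$ and $\alpha_i$, and a grid $X=X_1\times\dots\times X_d$. Let $Q_k^d$ be the kernel cubature rule on $X$. Let $\widetilde Q_k^d$ be the rule that is exact for all products of the first $|X_i|$ eigenfunctions in each coordinate. Define $\kappa(X)$ as before, using finite signed measures on $\mathbb R^d$.

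**Theorem 4.1.** *Every grid satisfies $\kappa(X)=\prod_{i=1}^d\kappa(X_i)$. Suppose further that the measure is standard Gaussian, that the parameters are fixed, and that each $X_i$ consists of the $N$ scaled Gauss–Hermite nodes for $(\ell_i,\alpha_i)$. Then $e(\widetilde Q_k^d)^{1/N}$ and $e(Q_k^d)^{1/N}$ converge to the largest of the $d$ rates given by Theorem 3.3.*

*Proof.* The proof of Lemma 2.1 applies unchanged to the product basis. Hence $\kappa(X)$ is the largest eigenvalue of the inverse truncated kernel matrix times the full one. This matrix is the Kronecker product of its univariate counterparts, which proves the first claim.

For the upper bound in the second claim, write $\mu^{\otimes d}-\widetilde Q_k^d$ as a telescoping sum. Each of its $d$ terms is a tensor product of one univariate error functional with functionals of bounded norm.

For the lower bound, recall that the univariate error $e(Q_k)$ equals $\mu(f)$ for some $f$ of unit norm that vanishes at the nodes. Take such an $f$ in coordinate $i$ and multiply it by the kernel translate at the origin in every other coordinate. The product has unit norm and vanishes on $X$. Its integral is a fixed positive multiple of the $i$th univariate error. ∎

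With Theorem 2.8, this shows that the loss for the worst signed measure is exponential in the dimension. If all coordinates share the same $\lambda$, then $\kappa(X)\ge(1+\lambda^2/4)^d$ on every grid with at least two nodes per coordinate. On scaled Gauss–Hermite grids, $\kappa(X)\to(1+\lambda^2)^d$ as $N\to\infty$.

## 5 Numerical examples

The table evaluates the exponent $-\log\rho(s)$ of Theorem 3.3 for four scalings. By that theorem, no weights at the given nodes achieve a larger exponent.

| Scaling | $\ell=0.2$ | $\ell=1$ |
|---|---|---|
| $s=1$, the unscaled nodes, as in [12] | 0.039 | 0.693 |
| $s=(1+1/\ell^2)^{-1/2}$, from [4] | 0.080 | 1.099 |
| $s=(1+4/\ell^2)^{-1/4}$, from [5] | 0.200 | 0.962 |
| $s=s_*$ | 0.282 | 1.317 |

The third row is close to the empirical exponents $0.21$ and $0.98$ reported in [5, Section 5.4]. The conditional theoretical exponents reported there are $0.00033$ and $0.054$.
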